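# Sharp Finite-Sample Bounds for the Fréchet Mean of Graphs with Non-Identified Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change detection in a stream of graphs can be posed as a comparison between the Fréchet mean of a window of $n$ graphs and the population mean. We determine the worst-case behaviour of the window mean for i.i.d. graphs with Euclidean attributes under the alignment distance, assuming a finite, non-zero Fréchet variation $V$. Its expected squared distance is at most $(3-1/n)V$ from a fresh graph and at most $(4-3/n)V$ from the population mean. The Euclidean values are $(1+1/n)V$ and $V/n$. When the number of vertices is unrestricted, both constants are optimal for every $n\ge2$, so the worst case deteriorates as the window grows. In the same setting, the attainable pairs of normalised expected sample variation and risk form, up to closure, an explicit pentagon. Finally, for any tie-breaking rule, one distribution on $O_\varepsilon(n_0^{1+\varepsilon})$ vertices comes within $\varepsilon$ of the constant $3-1/n$ for all $2\le n\le n_0$ at once.

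## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal G_N$, $d$ | Graph domain and alignment distance |
| $Q$, $\mathbf g$ | Distribution and i.i.d. sample $\{g_1,\dots,g_n\}$ |
| $\mathcal F_P$, $\mu[P]$, $V[P]$ | Fréchet function, mean and variation of $P$ |
| $s$, $\rho$, $\Delta$ | Normalised sample variation, risk and error |
| $\theta$ | The factor $1-1/n$ |

## I. Introduction

Many streams consist of graphs whose vertices cannot be matched from one observation to the next. Zambon, Alippi and Livi [1] detect changes in such streams by embedding each graph as a vector. They justify the procedure by relating it to a test in the graph domain, which raises an alarm when the Fréchet mean of a window is far from the nominal mean.

Two points of their analysis motivate this paper. First, their Assumption (A2) confines the nominal distribution to a cone around an asymmetric graph, which leaves open how the graph-domain statistic behaves elsewhere. Second, their constants depend on the Fréchet variation. In [1, App. B] they derive $\mathbb E V[\mathbf g]=(1-1/n)V[Q]$ for Euclidean data, whereas for graphs they have only $\mathbb E V[\mathbf g]\le V[Q]$.

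We determine what replaces the Euclidean identities when no condition is placed on the support.

### A. Problem formulation

A graph with at most $N$ vertices is represented by an $N\times N$ array with entries in a Euclidean space, padded with zeros if necessary. The diagonal holds the vertex attributes. The domain $\mathcal G_N$ is the set of such arrays modulo vertex permutations, with distance

$$d(g,f)=\min_\pi\|g-\pi f\|_F .$$

For a distribution $P$, let $\mathcal F_P(f)=\int d^2(f,g)\,dP(g)$. The minimum of this function is the variation $V[P]$, and its minimisers are the means of $P$. Means exist when $V[P]$ is finite [2]. We identify a sample with its empirical distribution.

Throughout, we assume the following.

- **(H1)** The sample $\mathbf g$ consists of $n\ge2$ independent draws from $Q$, and $0<V[Q]<\infty$.
- **(H2)** $\mu[Q]$ is any population mean. The sample mean $\mu[\mathbf g]$ is selected by a measurable *tie-breaking rule* that depends only on the multiset $\mathbf g$.

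With $\theta=1-1/n$, we study

$$s=\frac{\mathbb E\,V[\mathbf g]}{\theta\,V[Q]},\qquad \rho=\frac{\mathbb E\,\mathcal F_Q(\mu[\mathbf g])}{V[Q]},\qquad \Delta=\frac{\mathbb E\,d^2(\mu[Q],\mu[\mathbf g])}{V[Q]}.$$

Here $s$ measures the bias left after Bessel's correction, $\rho$ is the risk on a fresh graph, and $\Delta$ is the second moment of the graph-domain statistic of [1]. With identified vertices the domain is Euclidean, and $(s,\rho,\Delta)=(1,\,1+1/n,\,1/n)$.

### B. Contribution and paper organization

Under (H1) and (H2), we obtain three results.

- The bounds $\rho\le(3-1/n)s\le 3-1/n$ and $\Delta\le4-3/n$ hold for every $N$ and $Q$.
- As $N$ and $Q$ vary, five linear inequalities describe the closure of the set of pairs $(s,\rho)$ exactly. The constant $4-3/n$ is also optimal.
- For any tie-breaking rule, the largest $\rho$ is approached on graphs whose order is almost linear in the window length. The same holds for the smallest $s$.

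Section II discusses earlier work. Section III states the results, Section IV describes the tools behind the examples, and Section V concludes. The proofs are in the appendices.

## II. Related work

Jain [2] proved existence and consistency of sample means of graphs, and uniqueness under a cone condition. Mixon, Needham and Willey [3] study generic uniqueness and computation in orbit spaces. Dubey and Müller [4] use Fréchet means and variations to detect change points.

The closest finite-sample results are those of Ahidar-Coutrix, Le Gouic and Paris [5] and Le Gouic, Paris, Rigollet and Stromme [6]. In non-negatively curved spaces, which include $\mathcal G_N$, the latter obtain $\Delta=O(1/n)$ when geodesics from the mean extend sufficiently far in both directions. Other bounds require curvature bounded above [7], [8]. Hundrieser, Eltzner and Huckemann show that $\Delta$ can exceed its Euclidean value [9] and that nearly non-unique means obstruct uniform estimation [10]. Our example for $\Delta$ uses this last mechanism.

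Without support conditions, the triangle inequality gives $\Delta\le4$, and Ohta's variance inequality [11] then gives $\rho\le5$. To our knowledge, neither the optimal constants nor the attainable region have been determined. The bounds $1/2\le s\le1$ and $\Delta\ge1/n$ follow quickly from known facts, and we include them to complete the description.

The examples borrow several ideas:

- the parity gadgets of Cai, Fürer and Immerman [12];
- quotients of a cube by a code, as in Khot and Naor [13];
- the $\mathbb F_2$-homology cover of a graph, as in Arzhantseva, Guentner and Špakula [14];
- the certification of an inner product by a product of polynomials, from Aaronson and Wigderson [15].

## III. The mean of a window of graphs

### A. Alignments

An *alignment* is a measurable choice of a representative $\tilde g$ of every point $g$. Its variance under $P$ is

$$\mathbb E\|\tilde g-\mathbb E\tilde g\|^2=\tfrac12\,\mathbb E\|\tilde g-\tilde g'\|^2,$$

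where $g,g'\sim P$ are independent. The next lemma collects known facts. Part (a) appears in [2] for samples, (b) is the inequality of [11], and (c) is the Lang–Schroeder–Sturm inequality [16], [17].

**Lemma 1.** *Let $P$ have finite variation on the quotient of a Euclidean space by a finite orthogonal group.*

*(a) $V[P]$ is the least variance of an alignment. The means of $P$ are the orbits of the expectations of the optimal alignments.*

*(b) $\mathcal F_P(f)\le V[P]+d^2(m,f)$ for every mean $m$ and every $f$.*

*(c) $\iint d^2\,dP\,dP\le2\mathcal F_P(f)$ for every $f$.*

### B. Theoretical results

**Proposition 1.** *Under (H1) and (H2), on every $\mathcal G_N$,*

$$\tfrac12\le s\le1,\qquad \max\Big\{1,\big(1+\tfrac1n\big)s\Big\}\le\rho\le\big(3-\tfrac1n\big)s, \tag{1}$$

$$\tfrac1n\le\Delta\le4-\tfrac3n. \tag{2}$$

The proof uses only one property of the domain. For each point $m$ there is a 1-Lipschitz map from a Euclidean space that sends $0$ to $m$, and under which each $g$ has a measurably chosen preimage of norm $d(m,g)$. On a complete Riemannian manifold of non-negative sectional curvature, the gradient exponential map has this property [18, Sec. 3]. Proposition 1 therefore holds there too.

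The inequalities (1) define the pentagon with vertices

$$\big(\tfrac12,1\big),\quad\big(\tfrac n{n+1},1\big),\quad\big(1,1+\tfrac1n\big),\quad\big(1,3-\tfrac1n\big),\quad\big(\tfrac12,\tfrac32-\tfrac1{2n}\big).$$

No smaller closed region is valid for all graph domains. The distributions in the next two propositions are finitely supported on undirected graphs with scalar attributes in $[0,1]$.

**Proposition 2.** *Fix $n\ge2$ and $\varepsilon\in(0,1)$.*

*(a) For every point of the pentagon (1), there are $N$ and $Q$ on $\mathcal G_N$ such that $(s,\rho)$ is within $\varepsilon$ of that point, whichever means are selected.*

*(b) There are $N=O(\varepsilon^{-3})$, independent of $n$, and $Q$ on $\mathcal G_N$ such that, whichever means are selected,*

$$\mathbb P\Big(d^2(\mu[Q],\mu[\mathbf g])\ge\big(4-\tfrac3n-\varepsilon\big)V[Q]\Big)\ge1-\varepsilon .$$

The graphs in part (a) are very large, and the distribution is tailored to one window length. For the extreme values of $\rho$ and $s$, both drawbacks can be removed.

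**Proposition 3.** *For $n_0\ge2$ and $\varepsilon\in(0,1)$, there is $N=O_\varepsilon(n_0^{1+\varepsilon})$ with the following properties.*

*(a) For every tie-breaking rule, some $Q$ on $\mathcal G_N$ has $s=1$ and $\rho\ge3-1/n-\varepsilon$ for all $2\le n\le n_0$. Its support admits a single alignment that realises every pairwise distance.*

*(b) Some distribution on $\mathcal G_N$ has $s\le\frac12+\varepsilon$ for all $2\le n\le n_0$.*

By Lemma 1(c), a single observation has expected risk at most $2V[Q]$. In part (a), for small $\varepsilon$, taking the exact mean of a window is therefore worse than keeping its first graph. This happens even though the whole population can be aligned consistently.

### C. Consequences for change detection

Consider the graph-domain test $d(\mu[Q],\mu[\mathbf g])>\gamma$ of [1]. By (2) and Markov's inequality, its false alarm probability is at most $(4-3/n)V[Q]/\gamma^2$, without Assumption (A2). Conversely, suppose that $\gamma^2=cV[Q]$ with $c<4-3/n$. By Proposition 2(b), some nominal distribution makes the false alarm probability arbitrarily close to one.

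The bound $s\le1$ also sharpens [1, Lemma 1]. Let $\zeta$ be the embedding by distances to $M$ prototypes, $\mathbf y$ the embedded sample and $F$ the embedded distribution. The proof in [1] gives $\|\overline{\mathbf y}-\zeta(\mu[\mathbf g])\|^2\le MV[\mathbf g]-V[\mathbf y]$. Hence

$$\mathbb E\|\overline{\mathbf y}-\zeta(\mu[\mathbf g])\|^2\le\theta\,\big(MV[Q]-V[F]\big).$$

If $V[Q]$ is estimated from training data with Bessel's correction, the estimate can be too small in expectation by a factor approaching two, and never by more.

Our examples lie near highly symmetric graphs and are not claimed to satisfy (A2). They show how far the analysis of [1] can be carried once that assumption is removed.

## IV. Construction of the examples

### A. From sign changes to graphs

A subspace $\Gamma\subseteq\mathbb F_2^m$ acts on $\mathbb R^m$ by sign changes. We say that $\Gamma$ has a *description of size $\ell$* if it is a coordinate projection of the solution set of a homogeneous linear system over $\mathbb F_2$ with at most $\ell$ variables and $\ell$ non-zero coefficients.

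**Lemma 2.** *Let $\Gamma$ have a description of size $\ell$. There is $N=O(\ell)$ with the following property. Given finitely many finitely supported distributions on $\mathbb R^m/\Gamma$, a ball containing their supports and means can be mapped into $\mathcal G_N$ so that:*

- *all distances are multiplied by the same positive constant;*
- *the means of each distribution are mapped onto the means of its image;*
- *the image graphs are undirected, with scalar attributes in $[0,1]$.*

We apply the lemma to the populations and to all their possible samples of the relevant sizes. It then suffices to build the examples in $\mathbb R^m/\Gamma$.

Two of the examples take the following form. Let $E$ be a finite $\mathbb F_2$-vector space with a *weight*

$$\nu(e)=\sum_\chi w_\chi\,\mathbf 1[\chi(e)=1],\qquad w_\chi>0,$$

where $\chi$ runs over a family of linear functionals. The vectors $x(e)=\big(\tfrac12\sqrt{w_\chi}\,(-1)^{\chi(e)}\big)_\chi$ satisfy $\|x(e)-x(e')\|^2=\nu(e+e')$. A subspace of $E$ acts on these vectors by sign changes. Its cosets are thus points of a sign-change quotient, and an alignment chooses one element from each coset.

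### B. Labels, cells and hubs

Take a complete bipartite graph whose two sides are called *labels* and *cells*, with a distinguished cell $0$. Edge sets are added modulo 2, and $\partial e$ is the set of vertices of odd degree in $e$.

- A *lift* of label $j$ is an edge set $e$ such that $\partial e$ consists of label $j$ and cell $0$.
- A *hub* of cell $A$ is an edge set $c$ with $\partial c=\{A\}+\{0\}$, both being cells.
- The lift $e$ is *attached* to this hub if $e=c+(j,A)$.

Two lifts of distinct labels $j,k$ share a hub exactly when their sum is $(j,A)+(k,A)$ for some $A$. The shared hub is then unique.

**Lemma 3.** *Let $e_1,\dots,e_k$ be lifts of distinct labels, and suppose that cyclically consecutive lifts $e_l,e_{l+1}$ share a hub $c_l$. Then all the $c_l$ coincide. In particular, lifts of distinct labels form a forest together with their hubs.*

This explains the constant 3. We arrange that a typical sample is attached to a common hub, with its mean close by. In the worst case, a fresh label can be reached only in three orthogonal unit steps: to a label, to another hub, and to the fresh label.

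## V. Conclusions

For i.i.d. graphs under the alignment distance, the inequalities (1) describe the joint range of $s$ and $\rho$ up to closure, and both constants in (2) are optimal. Guarantees that improve with the window length must therefore restrict the distribution or the graph domain. We have not determined the joint range of the three quantities $(s,\rho,\Delta)$, nor the sharp constants for fixed $N$.

## Appendix A. Proofs of the inequalities

### A. Proof of Lemma 1

For any alignment, the value of $\mathcal F_P$ at the orbit of $\mathbb E\tilde g$ lies between $V[P]$ and the variance of the alignment.

Now fix a representative $\tilde m$ of a mean, and choose every $\tilde g$ nearest to $\tilde m$. Then

$$V[P]=\mathbb E\|\tilde g-\tilde m\|^2=\mathbb E\|\tilde g-\mathbb E\tilde g\|^2+\|\mathbb E\tilde g-\tilde m\|^2 .$$

This alignment is therefore optimal and has expectation $\tilde m$, which proves (a). For the same alignment,

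$$\mathcal F_P(f)\le\mathbb E\|\tilde g-\tilde f\|^2=V[P]+d^2(m,f),$$

which is (b). Integrating (b) over $f\sim P$ gives $\iint d^2\,dP\,dP\le2V[P]$, and (c) follows. ∎

### B. Proof of Proposition 1

Rescale so that $V[Q]=1$. Write $m=\mu[\mathbf g]$ and $v=\mathbb EV[\mathbf g]=\theta s$. For every $f$, the triangle inequality gives

$$d(m,f)\le\sqrt{\mathcal F_{\mathbf g}(m)}+\sqrt{\mathcal F_{\mathbf g}(f)}\le2\sqrt{\mathcal F_{\mathbf g}(f)}. \tag{3}$$

All expectations below are therefore finite.

**1.** Write $s_n$ for $s$ at sample size $n$. The Bessel-corrected variance of a list of vectors is half their average squared distance over pairs of distinct indices.

Aligning every observation to $\mu[Q]$ thus gives $s_n\le1$. Aligning $n+1$ observations to their own mean, and averaging over the subsamples of size $n$, gives $s_n\le s_{n+1}$. Finally,

$$s_2=\tfrac12\mathbb E\,d^2(g_1,g_2)=\tfrac12\mathbb E\,\mathcal F_Q(g_1)\ge\tfrac12 .$$

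**2.** By definition, $\rho\ge1$. Let $g$ be a fresh observation, and let $f$ lie a fraction $1/(n+1)$ of the way along a shortest segment from $m$ to $g$. By Lemma 1(b),

$$(n+1)V[\mathbf g\cup\{g\}]\le n\mathcal F_{\mathbf g}(f)+d^2(f,g)\le nV[\mathbf g]+\tfrac n{n+1}d^2(m,g).$$

Taking expectations gives $ns_{n+1}\le(n-1)s_n+\frac n{n+1}\rho$. Since $s_{n+1}\ge s_n$, we obtain $\rho\ge(1+1/n)s$.

**3.** Form a second sample $\mathbf g'$ by keeping $g_1$ and redrawing the other observations. Put $m'=\mu[\mathbf g']$ and $W=\mathbb E\,d^2(m,m')$.

By symmetry, $\mathbb E\,d^2(g_1,m)=v$. The other members of $\mathbf g'$ are independent of $m$. Lemma 1(b), applied to $\mathbf g'$ at the point $m$, gives $v/n+\theta\rho\le v+W$. Hence

$$W\ge\theta(\rho-v).$$

**4.** Conditionally on $g_1$, the means $m$ and $m'$ are independent with a common law $P_1$. For $t\ge0$, let $P$ be the mixture of the point mass at $\mu[Q]$ and $P_1$, with weights $t/(1+t)$ and $1/(1+t)$.

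Apply Lemma 1(c) to $P$ with $f=g_1$, and average over $g_1$. This gives $2t\Delta+W\le2(1+t)(t+v)$. Together with Part 3,

$$2t\Delta+\theta(\rho-v)\le2(1+t)(t+v)\qquad\text{for all }t\ge0. \tag{4}$$

**5.** At $t=0$, (4) reads $\rho\le(\theta+2)s=(3-1/n)s$.

At $t=\theta$, use $\rho-v\ge2s/n$ from Part 2 to obtain

$$\Delta\le(1+\theta)(1+s)-\tfrac sn=1+\theta+2\theta s\le4-\tfrac3n .$$

Lastly, Lemma 1(b) applied to $\mathbf g$ at $\mu[Q]$ gives $1\le v+\Delta$. Hence $\Delta\ge1/n$. ∎

## Appendix B. Proofs of Section IV

### A. Proof of Lemma 2

**1.** After introducing variables for partial sums, we have $O(\ell)$ variables and equations, with at most three variables in each equation.

Create two vertices $u^0,u^1$ for each variable $u$. For each equation, create one vertex for each satisfying assignment of its variables, and join it to the vertices $u^b$ prescribed by that assignment. Edges have attribute 1. Give each variable and each equation its own number in $(0,1)$, and use this number as the attribute of its vertices. Call the resulting matrix $B$.

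An automorphism of $B$ swaps some pairs $u^0,u^1$. A pattern of swaps extends to an automorphism exactly when adding it preserves the satisfying assignments of every equation, that is, when it solves the system.

**2.** Let $u_1,\dots,u_m$ be the variables kept by the projection. Define $\iota(x)$ by adding $\eta x_i$ to the attribute of $u_i^0$ and $-\eta x_i$ to that of $u_i^1$. Restrict $x$ to a ball centred at the origin that contains the given supports, and hence their means. The map $\iota$ is an affine similarity, and the automorphisms of $B$ act on its image as $\Gamma$ does.

As $\eta\to0$, distances within the image tend to zero. If $\pi$ is not an automorphism of $B$, then $\|\iota(x)-\pi\iota(y)\|$ stays bounded away from zero. For small $\eta$, therefore, $\iota$ scales quotient distances exactly and all attributes lie in $[0,1]$.

**3.** Take one of the given distributions. An alignment of its image that uses two different permuted copies of $B$ has variance bounded away from zero. An alignment that uses one copy has variance $O(\eta^2)$. For small $\eta$, every optimal alignment thus comes from $\mathbb R^m$, up to a common permutation. Lemma 1(a) completes the proof. ∎

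### B. Proof of Lemma 3

Let $j_l$ be the label of $e_l$ and $A_l$ the cell of $c_l$. Then

$$0=\sum_l(e_l+e_{l+1})=\sum_l\big((j_l,A_l)+(j_l,A_{l-1})\big).$$

The labels are distinct, so $A_l=A_{l-1}$ for every $l$. Hence $c_l=e_l+(j_l,A_l)=c_{l-1}$. ∎

## Appendix C. Proof of Proposition 2

We use two elementary facts here and in Appendix D. If vectors $x_1,\dots,x_n$ have average $\bar x$, then

$$\|x-\bar x\|^2=\frac1n\sum_l\|x-x_l\|^2-\frac1{2n^2}\sum_{l,l'}\|x_l-x_{l'}\|^2. \tag{5}$$

If $p$ is the empirical distribution of $n$ independent uniform draws from $K$ values, then

$$\|p\|_2^2\ge\tfrac1n,\qquad\mathbb E\big(\|p\|_\infty-\tfrac1n\big)^2\le\tfrac1K. \tag{6}$$

For the second bound, $(n\|p\|_\infty-1)^2$ is at most the number of ordered pairs of coinciding draws. This number has expectation $n(n-1)/K$.

### A. The pentagon

**1. Construction.** It suffices to approach the points $(1/w,\,t/w)$ with

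$$1+\tfrac1n<t\le3-\tfrac1n,\qquad1<w\le\min\{2,t\},$$

because they are dense in the pentagon.

Take labels $1,\dots,K$. The cells are $0$ and all $n$-element sets $A$ of labels. Describe an edge set $e$ by the sets $T_0$ and $T_A$ of labels that it joins to each cell.

Let $\phi_A$ fix each label in $A$ and send every other label independently to a uniform element of $A$. Write $\phi_A(T)$ for the set of elements having an odd number of preimages in $T$. Define

$$\nu_0(T)=w|T|,\qquad\nu_A(T)=\mathbb E|\phi_A(T)|+(t-\theta)|T\setminus A|,$$

$$\nu(e)=\nu_0(T_0)+\sum_A\nu_A(T_A).$$

This is a weight in the sense of Section IV-A. The lifts of each label form a coset of $\{e:\partial e=\emptyset\}$. Let $Q$ be uniform on these $K$ cosets.

**2. Distances between lifts.** For $j\ne k$, the value $\nu_A(\{j,k\})$ is $2$, $\theta+t$ or $2t$, according to whether $A$ contains two, one or none of $j,k$. The last two values exceed 2.

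In every cell, each non-empty set $T$ of even size has weight at least 2. This is clear for cell $0$ and for $T\subseteq A$. Otherwise, fix $k\in T\setminus A$ and condition on the other values of $\phi_A$. At most one value of $\phi_A(k)$ makes $\phi_A(T)$ empty, and $|\phi_A(T)|$ is always even. Thus $\nu_A(T)\ge2\theta+(t-\theta)>2$.

The sum of lifts of distinct labels $j,k$ has even degree at every cell. If it meets only one cell, it joins that cell to $\{j,k\}$, and the lifts share a hub. Otherwise its weight is at least 4.

**3. Population variation.** The lifts $(j,0)$ have pairwise squared distance $2w$, so $V[Q]\le w$.

Conversely, take any alignment. By Part 2, a pair at squared distance below $2w$ shares a hub of a cell $A\ne0$ that contains at least one of its two labels. A hub with $k\ge1$ attached lifts accounts for at most $n(k-1)$ such pairs. The attachment graph is a forest by Lemma 3, so the numbers $k-1$ sum to less than $K$. Therefore

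$$V[Q]\ge\frac{2w}{K^2}\Big(\binom K2-nK\Big),$$

and $V[Q]\to w$ as $K\to\infty$.

**4. Sample mean.** With probability tending to one, the sample consists of $n$ distinct labels, which form a cell $A$. Any two of their lifts have squared distance at least 2. Attaching all of them to one hub of $A$ gives equality for every pair. Hence $V[\mathbf g]=\theta$.

In any optimal alignment, each pair must then share a hub whose cell contains both labels. By Lemma 3, these hubs are all the same hub $c$, and its cell must be $A$. Every sample mean is thus the average of the vectors $x(c+(j,A))$, $j\in A$, for some hub $c$ of $A$.

**5. Risk.** Let $e$ be a lift of a label $k\notin A$. The edge set $f=e+c$ has odd degree at cell $A$ and even degree at all other cells. By (5), the squared distance from $x(e)$ to the sample mean is

$$\frac1n\sum_{j\in A}\nu\big(f+(j,A)\big)-\theta .$$

If $f$ meets only cell $A$, then $f=(k,A)$ and this value is $t$.

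Otherwise, another cell contributes at least 2 to every term. Cell $A$ contributes at least 2 for all but at most one $j$. The value is then at least $2+2\theta-\theta=3-1/n\ge t$.

Every unsampled label is therefore at squared distance exactly $t$ from the sample mean. By Part 3 and (3), all distances involved are bounded independently of $K$. Hence $(s,\rho)\to(1/w,\,t/w)$, uniformly over tie-breaking rules. Lemma 2 transfers the example to graphs. ∎

### B. The constant $4-3/n$

**1. Construction.** Let $K=\lceil128/\varepsilon^3\rceil$, and let $\Gamma$ consist of the even sign changes of $\mathbb R^K$. It has a description of size $O(K)$. Writing $|x|$ for the coordinatewise absolute value, the quotient distance is

$$d^2(x,y)=\big\||x|-|y|\big\|^2+4\min_i|x_iy_i|\cdot\mathbf 1\Big[\prod_ix_iy_i<0\Big]. \tag{7}$$

For $0\le\beta<1$ and $1\le j\le K$, let $x^j$ have $j$-th coordinate $-\beta$ and all other coordinates 1. Let $x^0=(1-1/K)\mathbf 1$. The distribution $Q_\beta$ gives mass $\omega=\varepsilon/(2n)$ to $x^0$ and spreads the rest uniformly over $x^1,\dots,x^K$.

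**2. Population mean.** For $\beta=0$, (7) shows that $x^0$ is a mean of the uniform part, whose variation is $1-1/K$. So $x^0$ is the unique mean of $Q_0$.

As $\beta\to0$, the Fréchet functions converge uniformly on bounded sets, and their minimisers stay bounded. Thus every mean of $Q_\beta$ tends to $x^0$, and $V[Q_\beta]\to(1-\omega)(1-1/K)$.

**3. Sample mean.** Let $\beta>0$. Suppose that the sample avoids $x^0$ and has empirical distribution $p$ on the other $K$ points. By (7), its unique mean has absolute value $\mathbf 1-(1-\beta)p$ and a negative product of coordinates. Therefore

$$\lim_{\beta\to0}\frac{d^2(\mu[Q_\beta],\mu[\mathbf g])}{V[Q_\beta]}\ge\|p-\mathbf 1/K\|_2^2+4(1-\|p\|_\infty)\ge\tfrac1n-\tfrac1K+4(1-\|p\|_\infty).$$

The sample contains $x^0$ with probability at most $\varepsilon/2$. Given that it does not, (6) shows that $\|p\|_\infty>1/n+\varepsilon/8$ with probability at most $\varepsilon/2$. Outside these events, the limit exceeds $4-3/n-\varepsilon$. There are finitely many $p$, so one small $\beta$ works for all of them. Lemma 2 completes the proof. ∎

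## Appendix D. Proof of Proposition 3

**1. Construction.** Let $\kappa\in(0,1)$ be small, depending only on $\varepsilon$. Constants in error terms involving $\kappa$ are absolute. Put $r=\lceil3/\varepsilon\rceil$ and $D=\lceil(3n_0+3)^{1/r}\rceil$. Let $q$ be the least power of two with $q\ge2rD/\kappa^2$, and let $\mathbb F=\mathbb F_q$.

Let $U$ and $C$ be the spaces of polynomial functions on $\mathbb F^r$ with degree at most $D-1$ and $2D-2$, respectively, in each variable. By the Schwartz–Zippel lemma, distinct members of $C$ agree on at most a fraction $r(2D-2)/q$ of the points.

Fix $H\subset\mathbb F$ of size $D$, and put $\lambda(u)=\sum_{i\in H^r}u(i)$. By interpolation on $H^r$, the form $(a,z)\mapsto\lambda(az)$ is non-degenerate on $U$.

For each $i\in\mathbb F^r$, take a *block*: a copy of the bipartite graph of Section IV-B with labels $\mathbb F$ and cells $\mathbb F$. For a family $e=(e_i)$ of edge sets, define

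$$\nu(e)=\operatorname{avg}_i|e_i|,\qquad\sigma_e(i)=\sum_{(j,A)\in e_i}jA\in\mathbb F .$$

For $(a,b)\in U\times\mathbb F$, let

$$g_{a,b}=\{e:\ e_i\text{ is a lift of }a(i)\text{ for all }i,\ \ \sigma_e\in C,\ \ \lambda(\sigma_e)=b\}.$$

To see that this set is non-empty, choose $u\in C$ with $\lambda(u)=b$. In block $i$, take the edge $(a(i),0)$ and, if $u(i)\ne0$, add the 4-cycle $\{0,1\}\times\{0,u(i)\}$. Thus each $g_{a,b}$ is a coset of

$$\Gamma=\{e:\ \partial e_i=\emptyset\text{ for all }i,\ \ \sigma_e\in C,\ \ \lambda(\sigma_e)=0\}.$$

These representatives have weight at most 5, so their pairwise squared distances are at most 10.

Let $\bar Q$ be uniform on all $g_{a,b}$. For $z\in U$, let $Q_z$ be the law of $g_{a,\lambda(az)}$ with $a$ uniform. In both cases, each $a(i)$ is uniform on $\mathbb F$.

**2. Size.** The degree conditions and the definition of $\sigma_e$ need $O(q^{r+2}\log q)$ binary coefficients. Membership in $C$ is a linear condition on each of the $rq^{r-1}$ axis-parallel lines, and each line needs $O(q^2\log^2q)$ coefficients. The condition on $\lambda$ needs $O(q^r\log q)$ more. Lemma 2 therefore gives

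$$N=O(rq^{r+3})=O_\varepsilon(n_0^{1+\varepsilon}).$$

**3. Consistent samples.** Given $z$, take the hubs $c_i=(0,z(i))+(0,0)$ and the lifts $e_i=c_i+(a(i),z(i))$. Then $\sigma_e=az$, so $e$ represents $g_{a,\lambda(az)}$.

In each block, two such representatives differ in two edges if their labels differ, and in none otherwise. No representatives can do better. This alignment thus realises every pairwise distance in the support of $Q_z$. It follows that $V[Q_z]=1-1/q$ and that $s=1$ for $Q_z$.

Call a sample *consistent* if it lies in the support of some $Q_z$. Every optimal alignment of such a sample attains the above minimum for each pair and each block. By Lemma 3, its lifts in each block are attached to a common hub. Also, $V[\mathbf g]\le\theta$.

Any $k$ independent uniform elements of $U$ are linearly dependent with probability at most $q^{k-D^r}$. By non-degeneracy, a sample of size $n\le n_0$ from $\bar Q$ is therefore consistent with probability at least $1-1/q$.

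**4. Fixed hubs serve few graphs.** Fix one hub $c_i$, of cell $A_i$, in each block, and any representatives $e^{a,b}\in g_{a,b}$. We claim that, for uniform $a,b,i$,

$$\mathbb P\big(e^{a,b}_i\text{ is attached to }c_i\big)\le\kappa. \tag{8}$$

The argument is that of the Johnson bound. Fix $a$, and let $f_i$ be the fraction of values $b$ for which attachment holds in block $i$. Attachment forces $e_i^{a,b}=c_i+(a(i),A_i)$, so it forces a value of $\sigma_{e^{a,b}}(i)$ that does not depend on $b$. Different values of $b$ give different members of $C$. Hence

$$(\operatorname{avg}_if_i)^2\le\operatorname{avg}_if_i^2\le\frac{1+r(2D-2)}q\le\kappa^2 .$$

**5. Variation of $\bar Q$.** Fix any alignment. Let $h_i$ be the largest probability that a random lift in block $i$ is attached to a given hub. By (8), $\operatorname{avg}_ih_i\le\kappa$.

Call two lifts *neighbours* if they have distinct labels and share a hub. Let $\xi_i$ be the probability that two independent lifts in block $i$ are neighbours. By two applications of the Cauchy–Schwarz inequality, four independent lifts are cyclically neighbours with probability at least $\xi_i^4$.

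Two of the four labels coincide with probability at most $6/q$. Otherwise, by Lemma 3, the last two lifts must be attached to the hub determined by the first two. Therefore $\xi_i^4\le6/q+h_i^2$, and so $\operatorname{avg}_i\xi_i\le(7\kappa)^{1/4}$.

Two lifts always differ in an even number of edges. If they have distinct labels and are not neighbours, they differ in at least four. By Lemma 1(a),

$$V[\bar Q]\ge2\big(1-1/q-(7\kappa)^{1/4}\big).$$

Parts 1 and 3 give $\mathbb EV[\mathbf g]/\theta\le1+5/q$ under $\bar Q$, for all $n\le n_0$. This proves (b) when $\kappa$ is small.

**6. Risk under $\bar Q$.** Take a consistent sample $g_{a_l,b_l}$, $1\le l\le n$. By Part 3, its selected mean is the average of an alignment $e_i^l=c_i+(a_l(i),A_i)$. Let $p_i$ be the empirical distribution of the labels $a_l(i)$.

By (5), the squared distance from a representative $e$ of $g_{a,b}$ to this mean is the average over $i$ of the non-negative terms

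$$\frac1n\sum_l|e_i+e_i^l|-\big(1-\|p_i\|_2^2\big). \tag{9}$$

Suppose that $e_i$ is not attached to $c_i$. The edge set $e_i+c_i$ has odd degree exactly at label $a(i)$ and cell $A_i$, and it is not a single edge. It therefore has at least five edges, or it is a path of length three with exactly one edge at $A_i$. In both cases $|e_i+e_i^l|\ge4$, except for at most one value of $a_l(i)$, for which it equals 2. So (9) is at least $3+1/n-2\|p_i\|_\infty$.

Apply (8) to the representatives nearest to the mean. This gives

$$\mathcal F_{\bar Q}(\mu[\mathbf g])\ge3+\tfrac1n-2\operatorname{avg}_i\|p_i\|_\infty-4\kappa .$$

By (6), $\mathbb E\|p_i\|_\infty\le1/n+\kappa$. Inconsistent samples have probability at most $1/q$. For samples from $\bar Q$, we conclude that

$$\bar R_n:=\mathbb E\,\mathcal F_{\bar Q}(\mu[\mathbf g])\ge3-\tfrac1n-O(\kappa).$$

**7. Choice of $z$.** Let $Y=d^2(g_{n+1},\mu[\{g_1,\dots,g_n\}])$. By (3), $0\le Y\le40$. Let $R_n(z)$ be the expectation of $Y$ under $Q_z$.

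Draw $z$ uniformly, then draw $2n+2$ graphs from $Q_z$, and use them to form two copies $Y,Y'$. Then

$$\mathbb E_z\big(R_n(z)-\bar R_n\big)^2=\mathbb E\big[(Y-\bar R_n)(Y'-\bar R_n)\big].$$

The $2n+2$ polynomials $a_l$ are linearly independent except with probability at most $q^{-n_0-1}$. When they are, the values $\lambda(a_lz)$ are independent and uniform, exactly as under $\bar Q$. Under $\bar Q$, the right-hand side is zero. The displayed quantity is therefore $O(q^{-n_0-1})$, and its sum over $n\le n_0$ is $O(1/q)=O(\kappa^2)$.

Hence some $z$ satisfies $R_n(z)\ge3-1/n-O(\kappa)$ for all $2\le n\le n_0$. Since $V[Q_z]\le1$, taking $\kappa$ small and $Q=Q_z$ proves (a). ∎
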